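\documentclass[a4paper]{report}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\begin{document}
\title{Finite Sums of Modes that Low Modes Forcing Cannot Attain:\\ the Navier-Stokes Equation on the Rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the 2D Navier-Stokes equation on a rectangle under Lions boundary conditions. We give explicit sums of two Stokes eigenfunctions, with elongated cells and widely separated frequencies, that are not attained from any initial state, at any positive time, for any positive viscosity. This holds for every bounded force acting on an explicit box of modes that contains the target. With one more column of forced modes the same states are equilibria. It follows that, when the external force and the control involve finitely many modes, the attainable set is meagre in every Fr\'echet space, continuously embedded in the energy space, in which finite sums of modes are dense. It also follows that the eight-mode controls steering the Galerkin approximations to our two-mode targets become unbounded as the dimension grows.
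\end{abstract}
\tableofcontents

\chapter{Introduction}

Adapting the method of A. Agrachev and A. Sarychev \cite{AS}, S. Rodrigues \cite{R} showed that a viscous fluid in a rectangle can be steered by forcing eight modes. Here we find a limit to such steering: some sums of two modes can be approached but never reached.

The system, in $R=(0,a)\times(0,b)$, is
\begin{align}
u_t+(u\cdot\nabla)u+\nabla p&=\nu\Delta u+F+v,&\nabla\cdot u&=0\quad\text{in }R,\label{nse}\\
u\cdot\mathbf n&=0,&\nabla^\bot\cdot u&=0\quad\text{on }\partial R.\label{bc}
\end{align}
Here $\nu>0$, $\nabla^\bot=(-\partial_2,\partial_1)$, the force $F$ is given and $v$ is the control. Let $H$ be the space of square integrable solenoidal fields tangent to $\partial R$, and let $V=H\cap H^1(R)^2$. The \emph{modes}
$$
W_k=\nabla^\bot\Bigl(\sin\frac{k_1\pi x_1}{a}\,\sin\frac{k_2\pi x_2}{b}\Bigr),\qquad k\in\mathbb N_+^2=\{1,2,\dots\}^2,
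$$
are eigenfunctions of the Stokes operator and form an orthogonal basis of $H$. By a solution we mean a weak solution in $C([0,T],H)\cap L^2(0,T,V)$.

Put $\mathcal K^N=\{1,\dots,N+2\}^2\setminus\{(N+2,N+2)\}$. For bounded controls on the eight modes of $\mathcal K^1$, three results are proved in \cite{R}: the $\mathcal K^N$-Galerkin approximations are exactly controllable, any finite number of Fourier coefficients of $u(T)$ can be prescribed, and the attainable set is dense in $H$. The section of \cite{R} that compares the finite and the infinite systems points out that the passage from approximate to exact controllability has no evident counterpart for the latter. So one may ask whether the states of the Galerkin systems, that is, the finite sums of modes, are attained exactly by the equation itself. Equivalently, can the observed component be prescribed while the unobserved one is made zero?

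The answer is no. Take $r\in\mathbb N_+^2$ with $r_1/a\ge300\,r_2/b$. We prove that
$$
\hat u=W_r+W_{100r}
$$
is not the value at a positive time of any solution for which $F+v$ is bounded and acts only on modes with $k_1<101r_1$ and $k_2\le101r_2$. These include $\mathcal K^1$ and both modes of $\hat u$. The bound on $k_1$ is sharp: if $k_1=101r_1$ is allowed, then $\hat u$ is an equilibrium.

The positive results of \cite{R} have been extended to other domains and to localized forces; see \cite{AS2,PR,loc}. With infinite-dimensional localized controls one can reach free trajectories exactly \cite{HLZZ}. The closest negative results are due to A. Shirikyan \cite{S} and, in 3D, H. Nersisyan \cite{N}. They show that the Euler equation is not exactly controllable by a finite-dimensional force in classes of finite smoothness, by comparing Kolmogorov entropies. For the Navier-Stokes equation with finitely many forced modes, solutions are analytic in space \cite{FT}, so the question concerns analytic targets. A ball of analytic fields has much smaller entropy than a ball of controls, and that comparison does not apply. Rigidity theorems for flows with finite Fourier expansions \cite{EHS,rig} assume finiteness on a time interval, whereas we assume it at one instant. We know of no earlier example of a finite sum of modes that is unattainable with a saturating set of controlled modes.

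The obstruction is related to Kovalevskaya's divergent series for the heat equation \cite{K}. Since controls are only measurable, we cannot use Taylor series in time. Instead we prove incompatible upper and lower bounds for frequencies of order $(T-t)^{-1}$. Several known ideas enter. We use exponential Fourier weights as in \cite{FT}, and integrate some modes from the past and others from the future, as in the Lyapunov-Perron method. The principle that an edge of the Fourier support governs short times appears, for the Euler equation, in \cite{PMFB}. The lower bound uses the logarithmic convexity method of Agmon and Nirenberg \cite{AN}.

Chapter \ref{Ch:S} states the theorem and writes the equation in reversed time. Chapter \ref{Ch:U} contains the upper bounds. Chapter \ref{Ch:L} contains the lower bounds and ends the proof. In Chapter \ref{Ch:C} we draw the consequences for the attainable set and for the size of the controls in \cite{R}.

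\chapter{Unattainable States.}\label{Ch:S}

\section{The Statement.}
Given $P\in\mathbb N_+^2$ and $s>0$, put $\mathcal Q_s=\{k\in\mathbb N_+^2\mid k_1\le sP_1,\ k_2\le sP_2\}$.

\begin{Theorem}\label{main}
Let $a,b,\nu,T>0$, let $P_1/a\ge300\,P_2/b$ and let $0<\beta\le1/100$. Consider
$$
\hat u=\hat u_PW_P+\sum_{k\in\mathcal Q_\beta}\hat u_kW_k,
$$
where $\hat u_P\ne0$, and $\hat u_r\ne0$ for some $r\in\mathcal Q_\beta$ with $r_1=\beta P_1$. Suppose that
$$
F+v=\sum_{k\in\mathcal Q_{1+\beta},\ k_1<P_1+r_1}f_k(t)W_k,
$$
with $f_k\in L^1(0,T)$ for $k\in\mathcal Q_\beta$ and $f_k\in L^\infty(0,T)$ for the other $k$. Then no solution of \eqref{nse}--\eqref{bc} on $[0,T]$ satisfies $u(T)=\hat u$.
\end{Theorem}

\begin{Remark}
The condition $k_1<P_1+r_1$ cannot be dropped. Since $(W_P\cdot\nabla)W_P$ is a gradient, the projection onto $H$ of $(\hat u\cdot\nabla)\hat u-\nu\Delta\hat u$ involves only modes of $\mathcal Q_{1+\beta}$. With this force, $\hat u$ is an equilibrium. Also, an unattainable state needs at least two modes, because each multiple of a single mode lies on an unforced trajectory.
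\end{Remark}

\begin{Remark}
The numbers $100$ and $300$ are not optimized, but the proof uses both the separation of scales and the elongation. We do not decide the attainability of all finite sums of modes.
\end{Remark}

\section{The Infinite ODE System in Reversed Time.}
Until the end of Chapter \ref{Ch:L} we suppose that a solution with $u(T)=\hat u$ exists. Positive constants $C,c$ may depend on the data and on this solution. They do not depend on frequency or time.

Extend the vorticity oddly in each variable to a periodic function, and expand it in the exponentials $\exp(i\pi(nP_1x_1/a+jP_2x_2/b))$. From now on, frequencies are points
$$
k=(n,j)\in\Gamma:=P_1^{-1}\mathbb Z\times P_2^{-1}\mathbb Z,
$$
and we write $l=(n_l,j_l)$ for other points of $\Gamma$. Put
$$
|k|=\max\{|n|,|j|\},\qquad\eta=\Bigl(\frac{aP_2}{bP_1}\Bigr)^2\le\frac1{90000},\qquad\lambda_k=n^2+\eta j^2,
$$
so that $\eta|k|^2\le\lambda_k\le2|k|^2$. With $\nu_1=\nu(\pi P_1/a)^2$, use the time $\tau=\nu_1(T-t)$ and multiply the vorticity by $\sqrt\eta/\nu_1$. Its coefficients then satisfy $\omega_0=0$ and
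\begin{equation}\label{omega}
\omega_k'=\lambda_k\omega_k+Q_k(\omega)+g_k,\qquad
Q_k(\omega)=\sum_{l+m=k}\frac{n_lj_m-j_ln_m}{\lambda_l}\,\omega_l\omega_m .
\end{equation}
The zero frequency is omitted from all sums. The forces $g_k$ are integrable. They are bounded if $|k|>\beta$, and they vanish if $|k|>1+\beta$ or $|n|=1+\beta$. Since $n_lj_m-j_ln_m=n_lj-j_ln$,
\begin{equation}\label{Qbd}
|Q_k(\omega)|\le C|k|\sum_{l+m=k,\ |l|\le|m|}\frac{|\omega_l|\,|\omega_m|}{|l|}.
\end{equation}
Note that $1/|l|$ is bounded on $\Gamma\setminus\{0\}$.

Put $e_\pm=(1,\pm1)$ and $\Lambda=1+\eta$. The unforced solution ending at $\hat u_PW_P$ has four nonzero coefficients,
$$
\Omega_{e_-}=\Omega_{-e_-}=-\Omega_{e_+}=-\Omega_{-e_+}=\tfrac12A\Lambda e^{\Lambda\tau},
$$
for some real $A\ne0$. Let $w=\omega-\Omega$, $\mu_k=1-\Lambda/\lambda_k$ and $\mu_0=0$. Then
\begin{equation}\label{weq}
w_k'=\lambda_kw_k+Ae^{\Lambda\tau}\sum_\pm\frac{n\mp j}{2}\bigl[(\mu w)_{k-e_\pm}-(\mu w)_{k+e_\pm}\bigr]+Q_k(w)+g_k .
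\end{equation}
With $j_0=r_2/P_2\in(0,\beta]$, the form of $\hat u$ gives
\begin{equation}\label{data}
w_k(0)=0\quad\text{for }|k|>\beta,\qquad w_{(\beta,j_0)}(0)\ne0.
\end{equation}

We record the usual analyticity property in the form that we need.

\begin{Lemma}\label{anal}
There are $\epsilon_0,\tau_0>0$ with $\sum_ke^{\epsilon_0|k|}\sup_{[0,\tau_0]}|w_k|<\infty$.
\end{Lemma}
\begin{proof}
The force is integrable in time with values in every periodic Sobolev space. By the standard 2D energy estimates, $u$ is bounded in each of these spaces on $[T/2,T]$. So $\sum_k|\omega_k(\tau)|$ is bounded for small $\tau$. Solve \eqref{omega} by Duhamel's formula from $2\tau_0$ down to $0$, in the norm $\sum_k\sup_\tau e^{(2\tau_0-\tau)|k|}|\omega_k(\tau)|$. The contribution of the data and the force stays bounded as $\tau_0\to0$. By \eqref{Qbd}, the bilinear term has norm at most
$$
C\sup_k|k|\int_0^{2\tau_0}e^{-(\lambda_k-|k|)s}\,ds\le C\sqrt{\tau_0}.
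$$
For small $\tau_0$ the contraction principle gives a solution with finite norm, which is $\omega$ by uniqueness. Take $\epsilon_0=\tau_0$.
\end{proof}

In particular, near $\tau=0$ the function $w_k$ is Lipschitz for $|k|>\beta$, and of class $C^1$ for $|k|>1+\beta$.

\section{A Comparison Lemma.}
\begin{Lemma}\label{comp}
On a compact interval, let $y$ be complex and absolutely continuous, let $\Phi$ be real and $C^1$, and let $\lambda\in\mathbb R$. Then $|y|\le\Phi$ throughout in each of the following cases:
\begin{enumerate}
\item $|y'-\lambda y|\le\Phi'-\lambda\Phi$, and $|y|\le\Phi$ at the left end point;
\item $|y'-\lambda y|\le\lambda\Phi-\Phi'$, and $|y|\le\Phi$ at the right end point.
\end{enumerate}
\end{Lemma}
\begin{proof}
The function $e^{-\lambda\tau}(|y|-\Phi)$ is nonincreasing in the first case and nondecreasing in the second.
\end{proof}

\chapter{Estimates from Above.}\label{Ch:U}

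The following model motivates the estimates; the proofs do not rely on it. For the chain $X_n'=n^2X_n+nX_{n-1}$, with $X_0=1$ and $X_n(0)=0$ for $n\ge1$, one expects $X_n\approx\tau^ne^{n\varphi(n\tau)}$ with $\varphi$ strictly increasing. But if the solution comes from the past, viscosity should stop the growth of $\varphi$ once $n\tau$ is large. In this chapter we bound $w$ by a profile in which $\varphi$ is frozen for $n\tau\ge4$. In the next we show that $w$ follows the unfrozen profile beyond that point.

\section{First Step. The Order of Vanishing.}
\begin{Proposition}\label{crude}
There is $C_1\ge1$ such that, for all sufficiently small $\tau>0$ and all $k$,
$$
|w_k(\tau)|\le C_1^{|k|}\tau^{|k|-\beta}.
$$
\end{Proposition}

This follows by applying the next lemma twice.

\begin{Lemma}\label{step}
Let $L=4/\eta$ and $0<\delta\le1$. Suppose that $M:=\sum_ke^{2\delta L|k|}\sup_{[0,\tau_0]}|w_k|$ is finite for some $\tau_0>0$. Then $|w_k(\tau)|\le C^{|k|}\tau^{\delta(|k|-\beta)}$ for all sufficiently small $\tau>0$ and all $k$.
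\end{Lemma}
\begin{proof}
Let $B\ge1$ be large and put $s_0=e^{-2L}/B\le\tau_0$. For $x\ge0$ and $0<s\le s_0$ define
$$
\psi(x,s)=\delta(x-\beta)\log(Bs)+x\min\{2xs,\delta L\}.
$$
This function is nonincreasing in $x$, and
$$
\psi(x,s)+\psi(x',s)\le\psi(x+x',s)-\delta\beta\log(Bs),\qquad\psi(x,s_0)\ge-2\delta Lx.
$$
Fix $\epsilon_1\in(0,s_0)$ and put $X=2+L/\epsilon_1$. For $\epsilon\in[\epsilon_1,s_0]$ and $0\le\tau\le s_0-\epsilon$, set
$$
s=\tau+\epsilon,\qquad\Phi_k(\tau)=e^{\psi(\min\{|k|,X\},s)},\qquad\rho_k=\sup_\tau\frac{|w_k|}{\Phi_k},\qquad\rho=\sum_k\rho_k.
$$
The weights are bounded below, uniformly for $\epsilon\in[\epsilon_1,s_0]$. So $\rho$ is finite and continuous in $\epsilon$. For $\epsilon=s_0$ we have $\rho\le M$. The constants in the estimates for $\rho_k$ below do not depend on $B,\epsilon,\epsilon_1$.

If $|k|\le\beta$, then $\Phi_k\ge1$. If $\beta<|k|\le1+\beta$, then $|w_k|\le C\tau$ and $\Phi_k\ge Bs\ge\tau$. Hence $\rho_k\le C$ for these finitely many $k$.

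Let $|k|>1+\beta$. The properties of $\psi$ give $\Phi_l\Phi_m\le(Bs)^{-\delta\beta}\Phi_{l+m}$. For $|q|=1$ we have $\Phi_q\ge(Bs)^{\delta(1-\beta)}$, and so $\Phi_{k-q}\le(Bs)^{-\delta}\Phi_k$. Since $Bs\le1$, \eqref{weq} yields
$$
|w_k'-\lambda_kw_k|\le\frac{C|k|}{Bs}\,d_k\Phi_k,\qquad
d_k=\sum_\pm(\rho_{k-e_\pm}+\rho_{k+e_\pm})+\sum_{l+m=k}\rho_l\rho_m.
$$
We split the time interval into two parts, one of which may be empty.
\begin{itemize}
\item Where $2|k|s\le\delta L$ we have $|k|\le X$, and
$$
\Phi_k'/\Phi_k-\lambda_k=\delta(|k|-\beta)/s+2|k|^2-\lambda_k\ge\delta|k|/(2s).
$$
This part begins at $\tau=0$, where $w_k=0$.
\item Where $2|k|s\ge\delta L$ we have $\lambda_k\ge\eta|k|^2\ge2\delta|k|/s$, and so
$$
\lambda_k-\Phi_k'/\Phi_k\ge\delta|k|/s.
$$
This part ends at $s=s_0$, where $\Phi_k\ge e^{-2\delta L|k|}$.
\end{itemize}
Lemma \ref{comp}, applied to a multiple of $\Phi_k$ on each part, gives
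$$
\rho_k\le e^{2\delta L|k|}\sup_{[0,\tau_0]}|w_k|+Cd_k/B.
$$
Summing, we get $\rho\le M'+C(\rho+\rho^2)/B$ with a constant $M'\ge M$. Fix $B$ so large that $\rho=2M'$ violates this inequality. By continuity, $\rho<2M'$ for all $\epsilon\in[\epsilon_1,s_0]$. Letting $\epsilon=\epsilon_1\to0$ we obtain
$$
|w_k(\tau)|\le2M'e^{\delta L|k|}(B\tau)^{\delta(|k|-\beta)},\qquad0<\tau<s_0.
$$
The constant factor can be absorbed into $C^{|k|}$, since $|k|$ is bounded below for $k\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{crude}]
By Lemma \ref{anal}, Lemma \ref{step} applies with some small $\delta$. Its conclusion, used for $|k|\ge1$, implies its hypothesis with $\delta=1$ on a shorter interval. Apply it again.
\end{proof}

We now normalize. Fix a complex logarithm of $A$ and replace $w_k$ by $A^{-n}w_k$. This preserves \eqref{data} and, with another $C_1$, Proposition \ref{crude}. For $n\ge1+\beta$ the equation becomes
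\begin{equation}\label{neq}
w_k'=\lambda_kw_k+e^{\Lambda\tau}\sum_\pm\frac{n\mp j}{2}\bigl[(\mu w)_{k-e_\pm}-A^2(\mu w)_{k+e_\pm}\bigr]+Q_k(w).
\end{equation}
Put $y_k=\tau^{\beta-n}w_k$, so that
\begin{equation}\label{ybd}
|y_k|\le C_1^{|k|}\tau^{|k|-n}.
\end{equation}
Given $D>0$, all but finitely many $k$ with $n\le D$ or $|j|\ge1.1n$ satisfy $|k|-n\ge|k|/11$. Hence there are $C_D,\tau_D>0$ such that
\begin{equation}\label{ext}
|y_k(\tau)|\le C_De^{-D|k|}\quad\text{for }\tau\le\tau_D,\quad\text{whenever }n\le D\text{ or }|j|\ge1.1n.
\end{equation}

\section{The Profile.}
For $x\ge0$ define $\sigma=\sigma(x)\ge0$ by $x=\sigma\tanh\sigma$, and put
$$
E(x)=\frac{2\sigma}{\sinh2\sigma},\qquad h(x)=-\int_0^x\log E(x')\,dx',\qquad\varphi(x)=\frac{h(x)}x.
$$
Both $x$ and $1/E$ are smooth functions of $\sigma^2$ with positive derivative. So $h$ is smooth on $[0,\infty)$, with $h(0)=h'(0)=0$ and $h''>0$. Therefore $\varphi(0)=0$ and $\varphi$ is strictly increasing. We have
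\begin{equation}\label{hj}
x+xh'-h=\sigma^2=x^2+xE,\qquad x/E=\sinh^2\sigma.
\end{equation}
The first equality holds at $x=0$, and its derivative with respect to $\sigma$ is the identity $dx/d\sigma+x(2\coth2\sigma-1/\sigma)=2\sigma$. The other two are immediate.

From now on $x=n\tau$ and $\xi=j/n$. Define
$$
\Xi(n,\tau)=n\log\tau+n\varphi(n\tau),\qquad\Theta(n,\tau)=\tau^{-\beta}e^{\Xi(n,\tau)}.
$$
By \eqref{hj},
\begin{equation}\label{dXi}
\partial_\tau\Xi=\frac{\sigma^2}{\tau^2}=n^2+\frac{nE}\tau,\qquad
\partial_n\Xi=\log\frac\tau E=\log\frac n{\sigma^2\tau^{-2}-n^2}.
\end{equation}
For $x\le5$ the function $h''$ is bounded, $E$ is bounded below and $1-E=O(x)$. So for $n\ge2$ and $x\le5$,
\begin{equation}\label{dTheta}
\begin{aligned}
(\partial_\tau-n^2)\Theta(n,\tau)&=\frac{(n-\beta)E}\tau\,\Theta(n,\tau)(1+O(\tau)),\\
\Theta(n-1,\tau)&=\frac E\tau\,\Theta(n,\tau)(1+O(\tau)).
\end{aligned}
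\end{equation}

In the variable $j$ the profile will be Gaussian. Put\footnote{The coefficients $(n\mp j)/2$ are those of Friedman's urn \cite{F}, in which $j$ has variance close to $n/3$. This suggests taking $\gamma$ just below $3$.}
$$
\gamma=2.98,\qquad\kappa=1.47,\qquad\alpha=1-\beta,
$$
and note the identity
\begin{equation}\label{gauss}
\Delta_\pm:=\frac{(j\mp1)^2}{n-1}-\frac{j^2}n=\xi^2\mp2\xi+\frac{(1\mp\xi)^2}{n-1}.
\end{equation}

\begin{Lemma}\label{J}
There is $n_*\ge4$ such that, for $n\ge n_*$ and $|\xi|\le1.1$,
$$
J:=\Bigl(1-\frac1n\Bigr)^{-\kappa}\sum_\pm\frac{|1\mp\xi|}2\,e^{-\gamma\Delta_\pm/2}\le1-\frac{\xi^2}{100}-\frac{0.015}n.
$$
\end{Lemma}
\begin{proof}
The function $J$ is even in $\xi$ and smooth near $\xi=0$. Hence
$$
J=J_\infty(\xi)+\frac{\kappa-\gamma/2}n+O\Bigl(\frac{\xi^2}n+\frac1{n^2}\Bigr),\qquad
J_\infty=e^{-\gamma\xi^2/2}\sum_\pm\frac{|1\mp\xi|}2e^{\pm\gamma\xi}.
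$$
Since $\kappa-\gamma/2=-0.02$, it is enough to prove $J_\infty\le1-\xi^2/50$. For $|\xi|\le1$ the last sum is $\cosh\gamma\xi-\xi\sinh\gamma\xi$. The coefficient of $\xi^{2i}$ in it is $\gamma^{2i-1}(\gamma-2i)/(2i)!$, which is negative for $i\ge2$. Thus $J_\infty\le e^{-\gamma(3-\gamma)\xi^2/2}\le1-\xi^2/50$. For $1\le|\xi|\le1.1$ we have $J_\infty\le0.05e^{\gamma/2}+1.05e^{-3\gamma/2}<1/2$.
\end{proof}

\section{Second Step. A Precise Majorant.}
Let $\mathcal C=\{k\in\Gamma\mid n\ge1,\ |j|\le2n\}$ and $\bar\varphi(x)=\varphi(\min\{x,4\})$.

\begin{Proposition}\label{sharp}
There are $K_0,B,\tau_1>0$ such that, for $k\in\mathcal C$ and $0<\tau\le\tau_1$,
$$
|y_k(\tau)|\le K_0G_k(\tau),\qquad
G_k(\tau):=n^{-\kappa}(1+B\tau^\alpha)^n\exp\Bigl(n\bar\varphi(n\tau)-\frac{\gamma j^2}{2n}\Bigr).
$$
\end{Proposition}

Before the proof we introduce auxiliary weights. Put $S=2\log C_1+9$. By \eqref{ybd}, for small $\tau$,
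\begin{equation}\label{start}
|y_k|\le e^{-n}\,n^{-\kappa}e^{Sn-\gamma j^2/(2n)},\qquad k\in\mathcal C.
\end{equation}
Given a small $\tau_1$, define $B$ by $1+B\tau_1^\alpha=e^S$. Thus $B\to\infty$ as $\tau_1\to0$. For $\varrho\in[0,\infty]$ put
$$
G_k^\varrho=G_k\,e^{(Sn-\varrho)_+},\qquad\Phi_k=\tau^{n-\beta}G_k^\varrho.
$$

\begin{Lemma}\label{rem}
Let $\tau_1$ be small, and suppose $|y_k|\le KG_k^\varrho$ on $\mathcal C\times(0,\tau_1]$. Then, for $k\in\mathcal C$ and $d\ge0$,
\begin{equation}\label{tail}
\sum_{\substack{l+m=k,\ |l|,|m|\ge d\\ l\notin\mathcal C\text{ or }m\notin\mathcal C}}|y_l|\,|y_m|\le Ce^{-d}G_k^\varrho.
\end{equation}
Moreover, for $n\ge4$ and $|j|\le1.1n$,
\begin{equation}\label{red}
w_k'=\lambda_kw_k+\sum_\pm\frac{n\mp j}2(\mu w)_{k-e_\pm}+O(n\tau^{-\beta}\Phi_k).
\end{equation}
The constants depend on $K$, but not on $\varrho$, $\tau_1$ or $d$.
\end{Lemma}
\begin{proof}
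Uniformly in $\varrho$ and $\tau\le\tau_1$, the function $\log G_k^\varrho$ is Lipschitz in $k$ on $\mathcal C$, and $|\log G_k^\varrho|\le C|k|$. If $l\notin\mathcal C$ and $m\in\mathcal C$, then \eqref{ext} gives
$$
|y_l||y_m|\le KC_De^{(C-D)|l|}G_k^\varrho.
$$
If both lie outside $\mathcal C$, then $|y_l||y_m|\le C_D^2e^{(C-D)(|l|+|m|)}G_k^\varrho$. Taking $D=C+2$ proves \eqref{tail}.

The functions $n\bar\varphi(n\tau)$, $-j^2/n$ and $(Sn-\varrho)_+$ are superadditive on $\mathcal C$. So for $l,m\in\mathcal C$ with $l+m=k$,
$$
G_l^\varrho G_m^\varrho\le\Bigl(\frac n{n_ln_m}\Bigr)^\kappa G_k^\varrho.
$$
If $|l|\le|m|$, then $n\le3n_m$. Also $\sum_{l\in\mathcal C}n_l^{-1-\kappa}<\infty$, because $\kappa>1$. Together with \eqref{Qbd} and \eqref{tail}, this gives $|Q_k(w)|\le Cn\tau^{-\beta}\Phi_k$.

Finally, for $k$ as in \eqref{red}, the points $k-e_\pm$ and $k+e_\pm$ lie in $\mathcal C$. So $|w_{k+e_\pm}|\le C\tau\Phi_k$ and $(e^{\Lambda\tau}-1)|w_{k-e_\pm}|\le C\Phi_k$. Now use \eqref{neq}.
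\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Since $G_k\ge e^{-8n}$ on $\mathcal C$, \eqref{ext} provides $K_0\ge1$, independent of the small number $\tau_1$, such that
\begin{equation}\label{edge}
|y_k|\le K_0G_k\quad\text{for those }k\in\mathcal C\text{ with }n\le n_*\text{ or }|j|\ge1.1n.
\end{equation}
For finite $\varrho$ let $K(\varrho)$ be the supremum of $|y_k|/G_k^\varrho$ over $\mathcal C\times(0,\tau_1]$. By \eqref{start} we have $K(0)\le1$, and clearly $K(\varrho+1)\le eK(\varrho)$. We shall prove that, if $\tau_1$ is small enough independently of $\varrho$, then $K(\varrho)\le eK_0$ implies $K(\varrho)\le K_0$. The proposition then follows by induction on the integer $\varrho$, letting $\varrho\to\infty$.

Suppose that $K_0<K:=K(\varrho)\le eK_0$. By \eqref{start}, $|y_k|/G_k^\varrho\le e^{\varrho-n}$. So there is $k\in\mathcal C$ with $\sup_\tau|w_k|/\Phi_k=K$. By \eqref{edge}, $n>n_*$ and $|\xi|<1.1$. In particular $0\le\mu_{k-e_\pm}\le1$. We estimate the right side of \eqref{red}, using that $(1+B\tau^\alpha)^n$, $e^{(Sn-\varrho)_+}$ and $n\bar\varphi(n\tau)$ are nondecreasing in $n$. Put $\theta=1-0.005/n$.

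\begin{itemize}
\item Where $x\le4$, \eqref{dTheta} gives
$$
|w_k'-\lambda_kw_k|\le\frac n\tau\bigl(KEJ+C\tau^\alpha\bigr)\Phi_k.
$$
Here $\sigma<4.01$, so $\eta x/E=\eta\sinh^2\sigma<800\eta<1/100$. Since $\eta j^2=\frac n\tau\eta x\xi^2$, we also get
$$
\Phi_k'-\lambda_k\Phi_k\ge\frac n\tau\Bigl[E\Bigl(1-\frac{0.01}n-\frac{\xi^2}{100}\Bigr)-C\tau+\alpha Be^{-S}\tau^\alpha\Bigr]\Phi_k.
$$
Take $\tau_1$ small, so that $B$ is large. Lemma \ref{J} and $K>1$ then give $|w_k'-\lambda_kw_k|\le\theta K(\Phi_k'-\lambda_k\Phi_k)$. At the left end point, $w_k(0)=\Phi_k(0)=0$.

\item Where $x\ge4$ we have $\Phi_k'/\Phi_k\le2n/\tau$ and $\lambda_k\ge4n/\tau$. So for small $\tau_1$,
$$
|w_k'-\lambda_kw_k|\le\frac n\tau(K+C\tau^\alpha)\Phi_k\le\theta K(\lambda_k\Phi_k-\Phi_k').
$$
At the right end point $\tau_1$ we have $|w_k|\le\Phi_k$, by \eqref{start} and the choice of $B$.
\end{itemize}
Lemma \ref{comp} now gives $K\le\max\{1,\theta K\}$. This is impossible, because $K>1$.
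\end{proof}

From now on $B$ and $\tau_1$ are fixed, and we use Lemma \ref{rem} with $\varrho=\infty$, so that $\Phi_k=\tau^{n-\beta}G_k$.

\chapter{Estimates from Below.}\label{Ch:L}

\section{Short Times.}
This is the only place where we use $\hat u_r\ne0$ and the absence of forcing on the column $n=1+\beta$. Write $\mathbb N=\{0,1,2,\dots\}$.

\begin{Lemma}\label{seed}
There are $n_1,c>0$ such that, for all sufficiently small $\tau_*$ and all $n\in\beta+\mathbb N$ with $n_1\le n\le\tau_*^{-0.95}$,
$$
\max_{|j|\le n}|w_{(n,j)}(\tau_*)|\ge c\,n^{-2}\,\Theta(n,\tau_*).
$$
\end{Lemma}
\begin{proof}
We consider frequencies $k=(n,j)$ with $n\in\beta+\mathbb N$ and $j\in j_0+\mathbb Z$. Put
$$
\Sigma_n=\sum_{j\in j_0+\mathbb Z,\ |j|\le n}w_{(n,j)},\qquad
\varpi_n=\prod_{i=1}^{n-\beta}\frac{i-1+\beta}i.
$$
Then $(n-\beta)\varpi_n=(n-1)\varpi_{n-1}$ and $\varpi_n\ge c/n$.

\emph{The limit $\tau\to0$.} For $n=\beta$ we have $y_k=w_k$. By \eqref{data}, $y_k(0)\ne0$ on this column exactly when $j=j_0$. For fixed $k$ with $n\ge1+\beta$, the bound \eqref{ybd} shows that $w_k$, $w_{k+e_\pm}$ and $Q_k(w)$ are $O(\tau^{n-2\beta})=o(\tau^{n-\beta-1})$. Integrating \eqref{neq}, we find by induction on $n$ that the limits $y_k(0)$ exist and satisfy
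$$
(n-\beta)y_k(0)=\sum_\pm\frac{n\mp j}2\,\mu_{k-e_\pm}y_{k-e_\pm}(0).
$$
In this recursion the frequency $(n-1,j')$ feeds $(n,j'\pm1)$ with the coefficients $(n-1\mp j')/2$. Their sum is $n-1$, and both are nonnegative if $|j'|\le n-1$.

Let $\zeta=\mu_{(\beta,j_0)}y_{(\beta,j_0)}(0)$, which is nonzero. At the two frequencies $(1+\beta,j_0\pm1)$ we have $\lambda_k\ge(1+\beta)^2+\eta(1-\beta)^2>\Lambda$, so $\mu_k>0$. For $n\ge2$ we have $\mu_k\ge1-2/n^2$. It follows that, for $n\ge1+\beta$, the numbers $y_k(0)/\zeta$ are nonnegative and vanish for $|j|>n$. Since the product of the factors $1-2/n^2$ has a positive limit, there is $c_0>0$ with
\begin{equation}\label{lim}
\lim_{\tau\to0}\frac{\Sigma_n(\tau)}{\zeta\,\varpi_n\Theta(n,\tau)}\ge c_0\qquad\text{for all }n\ge1+\beta.
\end{equation}

\emph{Uniformity in $n$.} Let $\tau\le\tau_*$ and $4\le n\le\tau_*^{-0.95}$. Then $x\le1$ and $(1+B\tau^\alpha)^n\le e^B$. Summing the Gaussian factor over $j$ gives
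$$
\sum_j\Phi_k\le Cn^{-0.97}\Theta,\qquad\sum_jj^2\Phi_k\le Cn^{0.03}\Theta.
$$
Add the equations \eqref{red} over $|j|\le n$, and use $\mu_{k-e_\pm}=1+O(n^{-2})$. At most four frequencies $(n-1,j')$ with $|j'|>n-1$ occur, and by Proposition \ref{sharp} they contribute $O(n\tau^{-1}e^{-n}\Theta)$. We obtain
$$
(\partial_\tau-n^2)\Sigma_n=(n-1)\Sigma_{n-1}+O\Bigl(\frac n\tau(\tau^{0.99}+n^{-2})\,n^{0.03}\varpi_n\Theta\Bigr).
$$
On the other hand, by \eqref{dTheta},
$$
(\partial_\tau-n^2)\bigl(\varpi_n\Theta(n,\tau)\bigr)=(n-1)\varpi_{n-1}\Theta(n-1,\tau)(1+O(\tau)),
$$
and this quantity is positive and comparable to $\frac n\tau\varpi_n\Theta$.

Let $d_n$ be the infimum over $(0,\tau_*]$ of $\re\bigl(\Sigma_n/(\zeta\varpi_n\Theta)\bigr)$. By Proposition \ref{sharp}, $|d_n|\le Cn^{0.03}$. Both $\Sigma_n$ and $\Theta$ vanish at $\tau=0$. Multiplying the last two equations by $e^{-n^2\tau}$, integrating and comparing, we get
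$$
d_n\ge d_{n-1}-Cn^{0.03}\bigl(\tau_*^{0.99}+n^{-2}\bigr).
$$
Since $1.03\cdot0.95<0.98$, summation from $n_1\in\beta+\mathbb N$ gives
$$
d_n\ge d_{n_1}-C\tau_*^{0.01}-Cn_1^{-0.97}.
$$
First fix $n_1$ large, then take $\tau_*$ small and use \eqref{lim}. This yields $d_n\ge c_0/2$. The lemma follows, because $\Sigma_n$ has at most $2n+1$ terms.
\end{proof}

\section{A Moving Window.}
We must extend the lower bound from $n\tau\ll1$ to $n\tau>4$. In that range the accumulated errors in the preceding proof are no longer small, so we change method.

Take a large real number $N$ with $N\tanh(N^{-0.03})\in\beta+\mathbb N$. By continuity there are arbitrarily large such $N$. Constants will not depend on $N$. Put
$$
\tau_*=N^{-1.03},\qquad I=[\tau_*/2,\,5/N],\qquad\bar n(\tau)=N\tanh N\tau,
$$
$$
\chi(n)=N^2-n^2,\qquad\Psi(n,\tau)=N^2\tau+\int_0^n\log\frac s{\chi(s)}\,ds.
$$

\begin{Lemma}\label{touch}
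For $0<n<N$ and $0<\tau\le5/N$,
$$
\Psi(n,\tau)-\Xi(n,\tau)\ge\frac{(n-\bar n)^2}{20N},
$$
and $\Psi=\Xi$ at $n=\bar n(\tau)$.
\end{Lemma}
\begin{proof}
By \eqref{dXi},
$$
\partial_\tau(\Psi-\Xi)=N^2-\frac{\sigma^2}{\tau^2},\qquad
\partial_n(\Psi-\Xi)=\log\Bigl(1+\frac{\sigma^2\tau^{-2}-N^2}{N^2-n^2}\Bigr).
$$
On the curve $n=\bar n(\tau)$ we have $\sigma=N\tau$, so both derivatives vanish. Since $\Psi$ and $\Xi$ tend to $0$ along the curve as $\tau\to0$, they agree on it.

By \eqref{hj}, $d(\sigma^2)/dx=1+xh''\ge1$. So $\sigma^2\tau^{-2}-N^2$ has the sign of $n-\bar n$, and its modulus is at least $|n-\bar n|/\tau\ge N|n-\bar n|/5$. Hence $\partial_n(\Psi-\Xi)$ has the sign of $n-\bar n$ and modulus at least $|n-\bar n|/(10N)$. Integrate in $n$.
\end{proof}

Let $\ell=N^{0.6}$. For $\tau\in I$ consider the windows
$$
\mathcal W_i=\{k\in\Gamma\mid|n-\bar n(\tau)|\le i\ell,\ |j|\le i\ell\},\qquad1\le i\le4.
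$$
They lie in $\mathcal C$, and on them
\begin{equation}\label{sizes}
cN^{0.97}\le n\le N,\qquad cN^2\le\chi\le N^2,\qquad cN^{-0.06}\le x\le5.
\end{equation}
On $\mathcal W_4$ define
$$
Z_k=w_k\exp\bigl(-\Psi(n,\tau)+j^2/(2n)\bigr).
$$
Since $n\tau^\alpha\le5N^{0.01}$, Proposition \ref{sharp} and Lemma \ref{touch} give
\begin{equation}\label{Zbd}
|Z_k|\le\exp\Bigl(CN^{0.01}-\frac{(n-\bar n)^2+j^2}{20N}-n\bigl(\varphi(x)-\bar\varphi(x)\bigr)\Bigr).
\end{equation}
Call a quantity \emph{negligible} if it is $O(\exp(-cN^{0.19}))$ for some $c>0$. By \eqref{Zbd}, $Z$ is negligible outside $\mathcal W_1$. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Put
$$
z_k=\vartheta\Bigl(\frac{n-\bar n}\ell\Bigr)\vartheta\Bigl(\frac j\ell\Bigr)Z_k,
$$
extended by zero. Thus $z$ is a $C^1$ curve of finitely supported sequences. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of square summable sequences on $\Gamma$. On finitely supported sequences define
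$$
(\mathcal Mz)_k=\tfrac12(z_{k-e_+}+z_{k-e_-}),\qquad\mathcal Dz=\mathcal Mz-z,\qquad\mathcal Gz=\chi\,\mathcal Dz-qj^2z,
$$
where
$$
q(\tau)=\frac{\chi(\bar n)}{\bar n^2}-\eta=\frac1{\sinh^2N\tau}-\eta.
$$
Since $\sinh^25<6000<1/\eta$, on $I$ we have $0<q\le CN^{0.06}$ and $q'<0$.

\begin{Lemma}\label{zeq}
On $I$ we have $z'=\mathcal Gz+\mathcal R$, where
$$
\|\mathcal R\|\le CN^{1.03}\|z\|+CN^{1.26}\|\mathcal Dz\|+C\exp(-cN^{0.19}).
$$
\end{Lemma}
\begin{proof}
For $k\in\mathcal W_3$, multiply \eqref{neq} by $\exp(-\Psi+j^2/(2n))$.

\emph{Linear terms.} The diagonal term in $Z_k'$ is $(\lambda_k-N^2)Z_k=(-\chi+\eta j^2)Z_k$. We have $\Psi(n,\tau)-\Psi(n-1,\tau)=\log(n/\chi)+O(1/n)$ and $e^{\Lambda\tau}\mu_{k-e_\pm}=1+O(1/n)$. So, by \eqref{gauss}, the coefficient of $Z_{k-e_\pm}$ is
\begin{align*}
\frac\chi2(1\mp\xi)e^{\pm\xi-\xi^2/2+O(1/n)}&=\frac\chi2\bigl(1-\xi^2+O(|\xi|^3+1/n)\bigr)\\
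&=\frac12\bigl(\chi-(q+\eta)j^2\bigr)+O(N^{1.03}).
\end{align*}
In the last step we used $N^2/n\le CN^{1.03}$ and $N^2\ell^3/n^3\le CN^{0.89}$. The coefficients of $Z_{k+e_\pm}$ are $O(n^2/\chi)=O(1)$. So the linear terms equal $\mathcal GZ-(q+\eta)j^2\mathcal DZ$, up to an error of norm at most $CN^{1.03}\|Z\|$. Also $(q+\eta)j^2\le CN^{1.26}$.

\emph{The terms of \eqref{Qbd} with $|l|\le N^{1/4}$.} Here $m\in\mathcal W_4$. In that window
$$
\partial_n\Psi=\log\tau+h'(\bar n\tau)+O(\ell/\bar n),
$$
and the gradient of $j^2/(2n)$ is $O(\ell/\bar n)$. Since $|l|\ell/\bar n$ is bounded,
$$
|w_l||w_m|\,e^{-\Psi(n,\tau)+j^2/(2n)}\le C\tau^{-\beta}e^{-n_lh'(\bar n\tau)}|y_l|\,|Z_m|.
$$
We have $0\le h'(\bar n\tau)\le C$. For $l\in\mathcal C$ in this range, $n_l^2\tau$ and $n_l\tau^\alpha$ are bounded, so $|y_l|\le Cn_l^{-\kappa}$. For $l\notin\mathcal C$ we use \eqref{ext}. Thus
$$
\sum_{|l|\le N^{1/4}}e^{-n_lh'(\bar n\tau)}\frac{|y_l|}{|l|}\le C.
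$$
By Young's convolution inequality, these terms have norm at most $CN\tau^{-\beta}\|Z\|\le CN^{1.03}\|Z\|$.

\emph{The terms with $N^{1/4}<|l|\le|m|$.} Let $G^\circ_k\ge G_k$ be defined like $G_k$, with $\varphi$ in place of $\bar\varphi$. By Lemma \ref{touch},
$$
\tau^{n-\beta}G_k^\circ\,e^{-\Psi+j^2/(2n)}\le\exp(CN^{0.01}).
$$
So the pairs with $l\notin\mathcal C$ or $m\notin\mathcal C$ give a negligible contribution, by \eqref{tail}. There are $O(N^2)$ pairs with $l,m\in\mathcal C$. Since $h(0)=0$ and $h''\ge c$ on $[0,5]$, we have $h(n\tau)-h(n_l\tau)-h(n_m\tau)\ge c\,n_ln_m\tau^2$. Hence
$$
G_lG_m\le G_l^\circ G_m^\circ\le n^\kappa G_k^\circ\,e^{-cn_ln_m\tau}.
$$
By \eqref{sizes}, $n_ln_m\tau\ge N^{1/4}x/4\ge cN^{0.19}$. So these pairs are negligible too.

Finally, $Z-z$ is negligible. So are the terms produced by differentiating the cutoff and by commuting it with $\mathcal G$. Indeed, they involve only values of $Z$ outside $\mathcal W_1$, with coefficients bounded by a power of $N$.
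\end{proof}

\section{Logarithmic Convexity.}
Put $(\nabla_\pm z)_k=z_{k-e_\pm}-z_k$. We have
\begin{equation}\label{polar}
2\re\bigl((\nabla_\pm z)_k\,\bar z_k\bigr)=|z_{k-e_\pm}|^2-|z_k|^2-|(\nabla_\pm z)_k|^2.
\end{equation}
Therefore
$$
\mathcal E:=-\re\langle\chi\mathcal Dz,z\rangle=\frac14\sum_\pm\sum_k\chi|\nabla_\pm z|^2+\frac12\sum_k(2n+1)|z_k|^2.
$$
All nonzero terms in the sums of this section have indices in $\mathcal W_4$, where \eqref{sizes} holds. In particular,
\begin{equation}\label{Ebd}
cN^2\|\mathcal Dz\|^2\le\sum_k\chi|\mathcal Dz|^2\le2\mathcal E.
\end{equation}

\begin{Lemma}\label{comm}
Let $\mathcal G^*$ be the formal adjoint of $\mathcal G$. Then
$$
\|\mathcal G^*z\|^2-\|\mathcal Gz\|^2\le CN\mathcal E+CN^{2.06}\|z\|^2.
$$
\end{Lemma}
\begin{proof}
The convolution operator $\mathcal D$ is normal, so $\|\mathcal D^*(\chi z)\|=\|\mathcal D(\chi z)\|$. The left side therefore equals
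\begin{equation}\label{two}
\bigl(\|\mathcal D(\chi z)\|^2-\|\chi\mathcal Dz\|^2\bigr)-2q\re\langle\chi[\mathcal M,j^2]z,z\rangle.
\end{equation}
We have $\mathcal D(\chi z)=\chi\mathcal Dz+(2n-1)\mathcal Mz$. Put $\tilde\chi=(2n-1)\chi$, which is positive on $\mathcal W_4$. The bracket in \eqref{two} is
$$
\sum_k\tilde\chi\bigl(|\mathcal Mz|^2-|z|^2+|\mathcal Dz|^2\bigr)+\|(2n-1)\mathcal Mz\|^2.
$$
Now $|\mathcal Mz|^2\le\mathcal M(|z|^2)$ and $\tilde\chi(n+1)-\tilde\chi(n)\le2N^2$. With \eqref{Ebd}, the bracket is at most $4N\mathcal E+CN^2\|z\|^2$.

Next, $[\mathcal M,j^2]z=\mathcal Mz-j(\nabla_+z-\nabla_-z)$. By \eqref{polar} and a shift of the index,
$$
\re\langle\chi j(\nabla_+z-\nabla_-z),z\rangle=\sum_k\chi(n+1)|z_k|^2-\frac12\sum_k\chi j\bigl(|\nabla_+z|^2-|\nabla_-z|^2\bigr).
$$
So the last term of \eqref{two} is at most $Cq(N^2\|z\|^2+\ell\mathcal E)$ in modulus. Use $q\le CN^{0.06}$.
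\end{proof}

\begin{Proposition}\label{lower}
For large $N$ we have $\|z(5/N)\|\ge\exp(-CN^{0.06})$.
\end{Proposition}
\begin{proof}
Write $\mathcal G=-\mathcal S+\mathcal A$, with $\mathcal S$ symmetric and $\mathcal A$ skew-symmetric. Where $z\ne0$ put
$$
\mathcal N=\frac{\langle\mathcal Sz,z\rangle}{\|z\|^2}=\frac{\mathcal E+q\|jz\|^2}{\|z\|^2}\ge0.
$$
Differentiating, and using $q'<0$, we get
\begin{align*}
\|z\|^2\mathcal N'&=q'\|jz\|^2-2\|(\mathcal S-\mathcal N)z\|^2+2\re\langle\mathcal Sz,\mathcal Az\rangle+2\re\langle(\mathcal S-\mathcal N)z,\mathcal R\rangle\\
&\le\tfrac12\bigl(\|\mathcal G^*z\|^2-\|\mathcal Gz\|^2\bigr)+\tfrac12\|\mathcal R\|^2.
\end{align*}
Suppose that, at some time in $I$,
\begin{equation}\label{floor}
\|z\|\ge\exp(-N^{0.1}).
\end{equation}
Lemma \ref{zeq} and \eqref{Ebd} then give $\|\mathcal R\|^2\le C(N^{2.06}+N^{0.52}\mathcal N)\|z\|^2$. With Lemma \ref{comm}, at such a time,
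\begin{equation}\label{odes}
\mathcal N'\le CN\mathcal N+CN^{2.06},\qquad
\bigl|(\log\|z\|)'+\mathcal N\bigr|\le\frac{\|\mathcal R\|}{\|z\|}\le\tfrac12\mathcal N+CN^{1.03}.
\end{equation}

We need a good starting time. The number $\bar n(\tau_*)$ lies in $\beta+\mathbb N$, and $\bar n(\tau_*)\le N^{0.97}\le\tau_*^{-0.95}$. So Lemma \ref{seed} applies to it. By Proposition \ref{sharp}, the frequency that it provides has $|j|\le\ell$. Since $\Psi=\Xi$ at $n=\bar n$, we get $\|z(\tau_*)\|\ge cN^{-2}$. Also, $\log\|z\|\le CN^{0.01}$ on $I$, by \eqref{Zbd}.

Let $\tau_2$ maximize $\|z(\tau)\|\exp(N^{1.06}\tau)$ on $[\tau_*/2,\tau_*]$. As $N^{1.06}\tau_*/2=N^{0.03}/2$, the last two bounds imply $\tau_2>\tau_*/2$. Hence
$$
\|z(\tau_2)\|\ge cN^{-2},\qquad(\log\|z\|)'(\tau_2)\ge-N^{1.06}.
$$
By \eqref{odes}, $\mathcal N(\tau_2)\le CN^{1.06}$.

The interval $[\tau_2,5/N]$ has length at most $5/N$. As long as \eqref{floor} holds on it, Gronwall's inequality and \eqref{odes} give $\mathcal N\le CN^{1.06}$, and then $\log\|z\|\ge-CN^{0.06}$. For large $N$ this is strictly stronger than \eqref{floor}. By continuity, it holds up to $\tau=5/N$.
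\end{proof}

\section{Proof of Theorem \ref{main}.}
At $\tau=5/N$, every $k\in\mathcal W_4$ has $x=5\tanh5+o(1)>4.5$ and $n\ge N/2$. So
$$
n\bigl(\varphi(x)-\bar\varphi(x)\bigr)\ge\tfrac12N\bigl(\varphi(4.5)-\varphi(4)\bigr).
$$
Since $\varphi$ is strictly increasing, \eqref{Zbd} gives $\|z(5/N)\|\le e^{-cN}$ for large $N$. This contradicts Proposition \ref{lower}. Hence no solution satisfies $u(T)=\hat u$.\qed

\chapter{The Attainable Set and the Size of Controls.}\label{Ch:C}

We use one result of \cite{R}, from its section on continuity in the relaxation metric. For a fixed finite set of controlled modes, the solution in $C([0,T],H)$ depends continuously on the initial state in $H$ and on the primitive $\int_0^tv$ in the uniform norm. By the Arzel\`a-Ascoli theorem, weak convergence of such controls in $L^2(0,T)$ implies uniform convergence of their primitives.

\section{The Attainable Set.}
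\begin{Corollary}\label{meagre}
Let $F$ be a finite sum of modes and let $\mathcal K\subset\mathbb N_+^2$ be finite. Let $\mathfrak A$ be the set of all states $u(T)$, for all $T>0$, all $u(0)\in H$ and all square integrable controls on the modes of $\mathcal K$. Let $X$ be a Fr\'echet space, continuously embedded in $H$, that contains the finite sums of modes as a dense subset. Then the finite sums of modes outside $\mathfrak A$ are dense in $X$, and $\mathfrak A\cap X$ is meagre in $X$.
\end{Corollary}
\begin{proof}
Let $u_*$ be a finite sum of modes. Choose $r$ with $r_1/a\ge300\,r_2/b$, whose coordinates exceed those of all modes in $u_*$, $F$ and $\mathcal K$. By Theorem \ref{main} with $P=100r$ and $\beta=1/100$,
$$
u_*+\epsilon(W_r+W_{100r})\notin\mathfrak A\qquad\text{for every }\epsilon\ne0.
$$
This proves the first assertion.

For $M\in\mathbb N_+$ let $\mathfrak A_M$ be the set of states $u(1/M)$ with $\|u(0)\|_V\le M$ and $\|v\|_{L^2}\le M$. Every solution is bounded in $V$ on $[T/2,T]$, so $\mathfrak A=\bigcup_M\mathfrak A_M$. By the continuity recalled above and the compactness of the embedding $V\subset H$, each $\mathfrak A_M$ is compact in $H$. So $\mathfrak A_M\cap X$ is closed in $X$, and its interior is empty by the first assertion.
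\end{proof}

For example, $X$ may be the space of series $\sum u_kW_k$ that extend to entire functions. It may also be defined by $\sum m_ku_k^2<\infty$, with weights $m_k\ge k_1^2+k_2^2$ that grow as fast as one wishes. So no condition on the decay of the Fourier coefficients, expressed by such weights, turns approximate controllability into exact controllability.

\section{Galerkin Approximations and Observed Component.}
Let $\Pi_N$ be the orthogonal projection of $H$ onto the modes of $\mathcal K^N$. For large $N$, controls with each of the three properties below exist by \cite{R}.

\begin{Corollary}\label{cost}
Let $F=0$, $u_0\in V$, $T>0$, and let $\hat u$ be as in Theorem \ref{main}. Let $v^N$ be bounded controls on the modes of $\mathcal K^1$, and let $u^N$ be the corresponding solutions starting from $u_0$. Suppose that one of the following holds:
\begin{enumerate}
\item for large $N$, $v^N$ steers the $\mathcal K^N$-Galerkin approximation from $\Pi_Nu_0$ to $\hat u$ in time $T$;
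\item for large $N$, $\Pi_Nu^N(T)=\hat u$;
\item $u^N(T)\to\hat u$ in $H$.
\end{enumerate}
Then $\|v^N\|_{L^\infty(0,T,H)}\to\infty$.
\end{Corollary}
\begin{proof}
Otherwise a subsequence of $(v^N)$ converges weakly-star to a bounded control $v$. Let $u$ be the solution with control $v$ starting from $u_0$. In the second and third cases, $u^N(T)\to u(T)$ in $H$ along the subsequence, so $u(T)=\hat u$.

In the first case, the Galerkin solutions are bounded in $L^\infty(0,T,H)\cap L^2(0,T,V)$ by the energy estimate, and their derivatives are bounded in $L^2(0,T,V')$. The usual compactness argument in the construction of weak solutions, together with uniqueness, shows that they converge to $u$ weakly in $H$ at every time. Again $u(T)=\hat u$.

Since $P_1,P_2\ge100$, the modes of $\mathcal K^1$ are among those allowed in Theorem \ref{main}. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}
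\bibitem{AN} S. Agmon, L. Nirenberg, \emph{Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space}, Comm. Pure Appl. Math. 20 (1967), 207--229.
\bibitem{AS} A. A. Agrachev, A. V. Sarychev, \emph{Navier-Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.
\bibitem{AS2} A. A. Agrachev, A. V. Sarychev, \emph{Solid controllability in fluid dynamics}, arXiv:math/0701818.
\bibitem{EHS} T. Elgindi, W. Hu, V. \v Sver\'ak, \emph{On 2d incompressible Euler equations with partial damping}, Comm. Math. Phys. 355 (2017), 145--159.
\bibitem{FT} C. Foias, R. Temam, \emph{Gevrey class regularity for the solutions of the Navier-Stokes equations}, J. Funct. Anal. 87 (1989), 359--369.
\bibitem{F} D. A. Freedman, \emph{Bernard Friedman's urn}, Ann. Math. Statist. 36 (1965), 956--970.
\bibitem{HLZZ} F. Huang, Z. Liu, P. Zhang, Y. Zhuo, \emph{Global controllability of the Navier-Stokes equations with a scalar control}, arXiv:2612.48905.
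\bibitem{K} S. Kovalevskaya, \emph{Zur Theorie der partiellen Differentialgleichungen}, J. Reine Angew. Math. 80 (1875), 1--32.
\bibitem{N} H. Nersisyan, \emph{Controllability of 3D incompressible Euler equations by a finite-dimensional external force}, arXiv:0810.3297.
\bibitem{PMFB} W. Pauls, T. Matsumoto, U. Frisch, J. Bec, \emph{Nature of complex singularities for the 2D Euler equation}, Physica D 219 (2006), 40--59.
\bibitem{PR} D. Phan, S. S. Rodrigues, \emph{Approximate controllability for Navier-Stokes equations in 3D rectangles under Lions boundary conditions}, arXiv:1712.04900.
\bibitem{R} S. S. Rodrigues, \emph{Navier-Stokes equation on the rectangle}, arXiv:math/0504323.
\bibitem{S} A. Shirikyan, \emph{Euler equations are not exactly controllable by a finite-dimensional external force}, arXiv:0708.0520.
\bibitem{loc} \emph{Global approximate controllability for the Navier-Stokes equations with finite-dimensional localized forces}, preprint, arXiv:2612.24546.
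\bibitem{rig} \emph{The rigidity of periodic solutions to Navier-Stokes equations with finite Fourier expansions}, preprint, arXiv:2612.27700.
\end{thebibliography}
\end{document}
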